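# A SHORT CONVERGENCE PROOF FOR SEQUENTIAL MONTE CARLO MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo minimization (SMCM) tracks the minimizers of a time-varying cost with a set of random particles. Míguez proved in 2008 that a suitably designed SMCM algorithm places particles near these minimizers with high probability. We obtain a stronger form of this theorem from the triangle inequality and the probability that independent trials all miss a ball. As in the original, the observations are fixed, the horizon is finite, and balls must have positive and finite Lebesgue measure. The proof allows any selection rule and gives explicit numbers of particles. It covers uniform propagation on sufficiently large balls, provided that the minimizers can be predicted with bounded error by maps that keep bounded distances bounded. It also covers a mixture design that needs neither condition.

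## 1. INTRODUCTION

Consider a discrete-time system whose state $\mathbf{x}_t\in\mathbb{R}^{n_x}$ must be estimated from observations $\mathbf{y}_t$. A particle filter requires a probabilistic model for this task, and it may perform poorly when the model is wrong. The methods introduced by Míguez, Bugallo and Djurić [2] keep the sampling and selection steps of the filter, but rank the particles by a cost. It is then natural to ask whether the particles come close to the minimizers of that cost.

Míguez gave a positive answer in [1, Proposition 2]. His proof encloses the particles in a sequence of sets and uses finite nets to control how each set expands into the next. A separate proposition bounds the distance from these sets to the minimizers, and the law of large numbers is then applied inside each set. The journal article [3] extends the method and analyzes it by induction. We know [3] only through its abstract, so our detailed comparisons are with [1].

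In this paper, we show that the sets, the nets and the distance recursion can all be removed. It is enough for the ball from which a particle is drawn to contain a fixed small ball around the minimizer and to lie inside a fixed large one. Each new particle then hits the small ball with a probability that is bounded below, whichever parent was selected. The large ball supplies the same situation at the next step.

The probabilistic ingredient is classical. The miss probability $(1-p)^M$ is the basis of Brooks' analysis of random search [4], and Solis and Wets [5] use products of this kind for adaptive searches. As we recall it, the analysis in [2] takes the positive probability of balls around the minimizer as a hypothesis. Dang, Jansen and Lehre [6] use a related condition to track moving optima with evolutionary algorithms. Uniform propagation on balls comes from [1], and our second design borrows Hesterberg's defensive mixtures [7]. Our contribution is the reduction of the theorem in [1] to these elementary ideas. No cited result is used in the proofs.

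Section 2 recalls the algorithm and Section 3 states the results, which are proved in the two short appendices. Section 4 applies the same argument to gradual recovery from a poor initialization. Section 5 concludes.

## 2. SEQUENTIAL MONTE CARLO MINIMIZATION

Let $c(\mathbf{x},\mathbf{y}_t)\ge 0$ be the marginal cost of the state $\mathbf{x}$ at time $t$. The algorithm maintains particles $\mathbf{x}_t^{(1)},\dots,\mathbf{x}_t^{(M_t)}$, where the numbers $M_t$ are fixed in advance.

1. **Initialization.** Draw $M_0$ particles from a prior set.
2. **Recursive step.** At time $t$, for each $k=1,\dots,M_t$ independently:

   (a) **Selection.** Draw an index $i^{(k)}$ from a probability mass function $\sigma_t$ on $\{1,\dots,M_{t-1}\}$.

   (b) **Propagation.** Draw $\mathbf{x}_t^{(k)}$ from a probability density function (pdf) $\tilde\rho_t(\cdot\,|\,\mathbf{x}_{t-1}^{(i^{(k)})})$.

Given the past, each new particle therefore has the pdf

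$$\rho_t(\mathbf{u})=\sum_{i=1}^{M_{t-1}}\sigma_t(i)\,\tilde\rho_t(\mathbf{u}\,|\,\mathbf{x}_{t-1}^{(i)}). \tag{1}$$

In practice, $\sigma_t$ is computed from the accumulated costs of the particles. We allow it to be any function of the past, so these costs need not be specified.

## 3. CONVERGENCE TO THE MINIMIZERS

### 3.1 Definitions and a preliminary result

Fix the observations and two times $t_1<t_2$. Write $N=t_2-t_1$ and $\mathcal{T}=\{t_1+1,\dots,t_2\}$. The particles at time $t_1$ are regarded as given, and all maps are Borel measurable.

Let $d$ be a metric on $\mathbb{R}^{n_x}$, let $\mathscr{B}(\mathbf{x},r)$ denote its open balls, and let $m$ be the Lebesgue measure. We suppose that $0<m(\mathscr{B}(\mathbf{x},r))<\infty$ for all $\mathbf{x}$ and all $r>0$. This holds for every norm. It is implicit in [1], whose proof samples from the uniform pdf $U(\mathscr{B})$ on a ball and needs small balls to be hit.

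Choose a minimizer $\mathbf{x}_{t,o}$ of $c(\cdot,\mathbf{y}_t)$ for each $t$, and let $\mathbf{x}_{t,*}$ be a particle of time $t$ nearest to it. Since $d$ is real-valued, the hypothesis $d(\mathbf{x}_{t_1,*},\mathbf{x}_{t_1,o})<\infty$ of [1] holds automatically.

Our first design uses prediction maps $a_t:\mathbb{R}^{n_x}\to\mathbb{R}^{n_x}$ with the following properties.

**Assumption 1** *There is a constant $A<\infty$ such that $d(a_t(\mathbf{x}_{t,o}),\mathbf{x}_{t+1,o})\le A$ for all $t$.*

**Assumption 2** *For all $t$ and all $0\le R<\infty$,*

$$\omega_t(R)\triangleq\sup\{d(a_t(\mathbf{x}),a_t(\mathbf{x}')) : d(\mathbf{x},\mathbf{x}')\le R\}<\infty. \tag{2}$$

Assumption 2 is worded more weakly in [1], but it is used there in the form (2); see Eqs. (15) and (40) of that paper. Our second design uses neither assumption, so it also covers the weaker wording.

All the probability we need is contained in the next statement.

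**Proposition 1** *Let $0<\delta<1$. For $t\in\mathcal{T}$, let $B_t$ be a fixed Borel set and let $p_t>0$ be a constant. Suppose that, almost surely, every particle $\mathbf{x}$ of time $t-1$ satisfies*

$$\int_{B_t}\tilde\rho_t(\mathbf{u}\,|\,\mathbf{x})\,d\mathbf{u}\ge p_t. \tag{3}$$

*If $M_t>p_t^{-1}\log(N/\delta)$ for all $t\in\mathcal{T}$, then, with probability greater than $1-\delta$, every $B_t$ contains a particle of time $t$.*

The proof is in Appendix A. Selection plays no role because (3) holds for every possible parent.

### 3.2 Convergence

We consider two ways of propagating the particles.

**Design I (balls).** Under Assumptions 1 and 2, take $r_{t_1}>0$ so that the finitely many particles of time $t_1$ lie within distance $2r_{t_1}$ of $\mathbf{x}_{t_1,o}$. For $t\in\mathcal{T}$, choose deterministic radii and pdf's

$$r_t\ge\omega_{t-1}(2r_{t-1})+A+1,\qquad \tilde\rho_t(\cdot\,|\,\mathbf{x})=U\big(\mathscr{B}(a_{t-1}(\mathbf{x}),r_t)\big). \tag{4}$$

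**Design II (mixtures).** Take any transition pdf's $q_t$, any $0<\alpha\le1$ and any everywhere positive pdf $\varphi$, such as a Gaussian. Set

$$\tilde\rho_t(\cdot\,|\,\mathbf{x})=(1-\alpha)\,q_t(\cdot\,|\,\mathbf{x})+\alpha\,\varphi. \tag{5}$$

Neither design requires the locations of the minimizers. Design I needs only upper bounds on the initial error, on $A$ and on $\omega_t$.

**Proposition 2** *Let $0<\varepsilon,\delta<1$ and $B_t=\mathscr{B}(\mathbf{x}_{t,o},\varepsilon)$. Run the algorithm with any selection rule and with Design I (under Assumptions 1 and 2) or Design II. Define, respectively,*

$$p_t=\frac{m(B_t)}{m(\mathscr{B}(\mathbf{x}_{t,o},2r_t))}\qquad\text{or}\qquad p_t=\alpha\int_{B_t}\varphi(\mathbf{u})\,d\mathbf{u}, \tag{6}$$

*and let $M_{t,\varepsilon,\delta}=\lceil p_t^{-1}\log(N/\delta)\rceil$. If $M_t>M_{t,\varepsilon,\delta}$ for all $t\in\mathcal{T}$, then*

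$$\mathrm{Prob}\{d(\mathbf{x}_{t,*},\mathbf{x}_{t,o})<\varepsilon\ \text{ for all }t\in\mathcal{T}\}>1-\delta. \tag{7}$$

*In particular, for any numbers $0<J_t<J_{t+1}$ (for instance $J_t=t-t_1$) and every $t\in\mathcal{T}$,*

$$\mathrm{Prob}\big\{d(\mathbf{x}_{t,*},\mathbf{x}_{t,o})\le\varepsilon+\max\{0,\,d(\mathbf{x}_{t_1,*},\mathbf{x}_{t_1,o})-J_t\}\big\}>1-\delta. \tag{8}$$

The proof is in Appendix B. The theorem of [1] asserts that, for all $\varepsilon,\delta>0$, there exist pdf's (1), thresholds $M_{t,\varepsilon,\delta}$ and an increasing positive sequence $J_t$ for which (8) holds. Proposition 2 contains it in full, since decreasing $\varepsilon$ or $\delta$ only strengthens the claim. We add four remarks.

- The bound (7) has no transient term and holds at all times simultaneously. The threshold at time $t$ does not depend on the numbers of particles used at the other times in $\mathcal{T}$.
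- In Design II, the pdf's $\tilde\rho_t$ and the thresholds do not depend on the particles of time $t_1$. Hence (7) and (8) also hold when these particles are random. The same is true of Design I if they lie in a fixed bounded set.
- The designs do not depend on $\varepsilon$ or $\delta$, so $\mathbf{x}_{t,*}\to\mathbf{x}_{t,o}$ in probability as $M_t\to\infty$ for all $t\in\mathcal{T}$. The lowest marginal cost among the particles lies between $c(\mathbf{x}_{t,o},\mathbf{y}_t)$ and $c(\mathbf{x}_{t,*},\mathbf{y}_t)$. It therefore converges in probability to the minimum if $c(\cdot,\mathbf{y}_t)$ is $d$-continuous at $\mathbf{x}_{t,o}$.
- For a norm, Design I has $p_t^{-1}=(2r_t/\varepsilon)^{n_x}$, which is exponential in the dimension. Like the theorem in [1], the result concerns convergence and does not show that selection improves efficiency.

## 4. EXAMPLE: GRADUAL RECOVERY

This section is not needed for Proposition 2. In Design I the first radius covers the initial error, whereas the construction in [1] can reduce that error over several steps. We show that this behavior follows from the same proof.

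Let $d$ come from a norm, let Assumptions 1 and 2 hold, and take $0<\varepsilon,\delta<1$. Prescribe gains $K_t>0$ and put

$$J_t=\sum_{n=t_1+1}^{t}K_n,\qquad e_t=\max\{0,\,d(\mathbf{x}_{t_1,*},\mathbf{x}_{t_1,o})-J_t\},$$

with $J_{t_1}=0$. Also put $\Delta_t=\max\{0,\,\omega_{t-1}(e_{t-1})-e_{t-1}\}$.

We construct a deterministic path with $d(\mathbf{z}_t,\mathbf{x}_{t,o})\le e_t$, starting from $\mathbf{z}_{t_1}=\mathbf{x}_{t_1,*}$. Let $\mathbf{z}_t$ be the first point of the segment from $a_{t-1}(\mathbf{z}_{t-1})$ to $\mathbf{x}_{t,o}$ whose distance to $\mathbf{x}_{t,o}$ is at most $e_t$. This segment has length at most $\omega_{t-1}(e_{t-1})+A$, and $e_{t-1}-e_t\le K_t$. Hence

$$d(a_{t-1}(\mathbf{z}_{t-1}),\mathbf{z}_t)\le\max\{0,\,\omega_{t-1}(e_{t-1})+A-e_t\}\le\Delta_t+A+K_t. \tag{9}$$

Now propagate on balls, with $2r_{t_1}>0$ at least the diameter of the particle set at time $t_1$, and with

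$$r_t\ge\omega_{t-1}(2r_{t-1})+\Delta_t+A+K_t+1. \tag{10}$$

Part 1 of Appendix B applies word for word, with $\mathbf{z}_t$ in place of $\mathbf{x}_{t,o}$ and (9) in place of Assumption 1. Suppose that $M_t>(2r_t/\varepsilon)^{n_x}\log(N/\delta)$ for all $t\in\mathcal{T}$. By Proposition 1, with probability greater than $1-\delta$, each ball $\mathscr{B}(\mathbf{z}_t,\varepsilon)$ contains a particle of time $t$. On that event $d(\mathbf{x}_{t,*},\mathbf{x}_{t,o})<\varepsilon+e_t$, which gives (8) with the prescribed $J_t$.

Condition (10) has the same form as the choice of radii in [1, Eq. (44)]. If the maps $a_t$ do not increase distances, then $\Delta_t=0$ and we may take $r_t=2r_{t-1}+A+K_t+1$, which does not involve the initial error. These radii grow geometrically, as do those of [1] when $a_t$ is the identity.

## 5. CONCLUSIONS

For fixed observations and a finite horizon, the convergence theorem of [1] reduces to a lower bound on the probability that one new particle falls near the minimizer. Under Assumptions 1 and 2, two inclusions between balls give this bound for uniform propagation. For defensive mixtures it is immediate. In both cases the argument yields explicit numbers of particles that are valid for every selection rule.

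## A. PROOF OF PROPOSITION 1

Fix $t\in\mathcal{T}$ and condition on the whole run up to and including the selection step of time $t$. The $M_t$ new particles are then independent, and by (3) each falls in $B_t$ with probability at least $p_t$. The conditional probability that all of them miss $B_t$ is at most

$$(1-p_t)^{M_t}\le e^{-p_tM_t}<\delta/N.$$

This bound is deterministic, so it also holds without conditioning. Summing over the $N$ times in $\mathcal{T}$ completes the proof. $\square$

## B. PROOF OF PROPOSITION 2

The constants (6) are positive, because balls have positive and finite measure. By Proposition 1, (7) follows once we verify (3). The event in (7) is contained in the event in (8), so (8) follows as well.

**Part 1 (Design I).** We show by induction that all particles of time $t$ lie within distance $2r_t$ of $\mathbf{x}_{t,o}$. This holds at time $t_1$ by the choice of $r_{t_1}$. Suppose that it holds at time $t-1$, and let $\mathbf{x}$ be any particle of that time. By Assumption 1, (2) and (4),

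$$\begin{aligned} d(a_{t-1}(\mathbf{x}),\mathbf{x}_{t,o})&\le d(a_{t-1}(\mathbf{x}),a_{t-1}(\mathbf{x}_{t-1,o}))+A\\ &\le\omega_{t-1}(2r_{t-1})+A\le r_t-1.\end{aligned}$$

Since $\varepsilon<1$, the triangle inequality gives

$$B_t\subseteq\mathscr{B}(a_{t-1}(\mathbf{x}),r_t)\subseteq\mathscr{B}(\mathbf{x}_{t,o},2r_t).$$

A child of $\mathbf{x}$ is uniform on the middle ball. The second inclusion therefore completes the induction. The two inclusions together show that the child falls in $B_t$ with probability at least $m(B_t)/m(\mathscr{B}(\mathbf{x}_{t,o},2r_t))=p_t$, which is (3).

**Part 2 (Design II).** Integrating $\tilde\rho_t(\cdot\,|\,\mathbf{x})\ge\alpha\varphi$ over $B_t$ gives (3). $\square$
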